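# Notes on the Optimal Exponent for Enumeration of Concepts in a Sperner Family Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura and Kudo enumerated the $m$ concepts of a *Sperner family concept class* on $n$ elements with *subconcept queries* in $O((d+1)mn^{d+1})$ time, where $d$ is the VC dimension of the intersection closure of the class. We first reduce this bound to $O(n^{d+1})$, which is optimal in the worst case for every fixed $d$. Our main result is an algorithm with running time $2^{O(d)}N^{\sqrt d+O(1)}$, where $N$ is the total number of elements, concepts and minimal non-subconcepts. Earlier bounds polynomial in $N$ have exponents linear in $d$. Under the Strong Exponential Time Hypothesis, the exponent $\sqrt d$ is optimal up to an additive constant. We also give versions of both upper bounds whose exponents do not involve the closure.

## 1 Introduction

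Many tasks in data mining ask for the maximal sets having a property that is inherited by subsets. Maximal frequent itemsets are the standard example. Gunopulos et al. [7] treated these tasks in a common model. The maximal sets, called *concepts*, form an unknown Sperner family, and a *subconcept query* reveals whether a given set lies inside one of them.

Nakamura and Kudo [12] analyzed this problem through the VC dimension $d$ of the intersection closure of the family. Their main theorem [12, Theorem 14] bounds the time for enumerating $m$ concepts on $n$ elements by $O((d+1)mn^{d+1})$. In this paper, we determine how the exponent of the running time must depend on $d$. In terms of $n$ alone, we show that $O(n^{d+1})$ time suffices and that nothing better is possible when $d$ is not given. The factor $m$ saved here can be of order $n^d$.

A finer measure of an instance is $N=n+m+s$, where $s$ is the number of minimal sets contained in no concept. An algorithm that works for all targets has to query each of these $s$ sets. Known algorithms for transversal hypergraphs solve the problem in $N^{O(d)}$ time [4, 10], and the recent algorithm of Elbassioni, Gajjala and Ray [5] solves it in $N^{O(\sqrt{\log N/\log\log N})}$ time. Our main algorithm runs in time

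$$2^{O(d)}\,n^3\,N^{\lfloor\sqrt d\rfloor+4}.$$

It uses $O(nN)$ queries and space polynomial in $N$, and it need not be told $d$. Conversely, the Strong Exponential Time Hypothesis (SETH) excludes time $O(N^{\lfloor\sqrt{d+1}\rfloor-1-\varepsilon})$ for every fixed $d\ge3$ and $\varepsilon>0$. Under this hypothesis, the optimal exponent is therefore $\sqrt d\pm O(1)$.

Taking the closure can raise the VC dimension from $1$ to $n-1$. We therefore also consider a smaller parameter $v\le d+1$, which bounds the VC dimensions of the concepts themselves and of the minimal non-subconcepts. We obtain running times $n^{O(v)}$ and $(d+2)^{O(v)}N^{O(\sqrt v)}$. The corresponding bounds from Mary's algorithm [10] are $n^{O(v^2)}$ and $N^{O(v)}$.

The closest earlier work is [5] for the main algorithm, and the reduction of Kobayashi, Kurita and Wasa [9], as adapted by Mary [11], for the lower bound. Section 4.5 explains what is taken from these papers.

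## 2 Preliminary

Let $X=\{1,\dots,n\}$ with $n\ge2$. The target $\mathcal C^*$ is a non-empty *Sperner family* on $X$, that is, none of its members contains another. Its members are called *concepts*, and their subsets are called *subconcepts*.

**Problem 1** *Given $n$ and an oracle that decides whether a set is a subconcept, output $\mathcal C^*$.*

We use a unit-cost RAM whose words can hold an address. Inserting an element into the query set, deleting one, and receiving an answer each take one step. One query detects the case $X\in\mathcal C^*$, so we exclude this case.

Let $\mathcal B^*$ be the family of minimal non-subconcepts, and put

$$m=|\mathcal C^*|,\qquad s=|\mathcal B^*|,\qquad N=n+m+s.$$

We write $\overline{\mathcal C}$ for the family of complements of the members of $\mathcal C$. Thus $\mathcal B^*$ is the transversal hypergraph of $\overline{\mathcal C^*}$.

The *traces* of a family $\mathcal F$ on a set $Y$ are the sets $F\cap Y$ with $F\in\mathcal F$. If all subsets of $Y$ are traces, $Y$ is *shattered*. The *VC dimension* $\mathrm{VC}(\mathcal F)$ is the largest size of a shattered set. Let $\mathrm{cl}(\mathcal C^*)$ consist of the intersections of non-empty subfamilies of $\mathcal C^*$, and put

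$$d=\mathrm{VC}(\mathrm{cl}(\mathcal C^*)),\qquad v=\max\{1,\mathrm{VC}(\mathcal C^*),\mathrm{VC}(\mathcal B^*)\}.$$

Note that $d<n$. By Sauer's lemma [13], a family of VC dimension at most $k$, where $k\ge1$, has at most $(p+1)^k$ traces on a $p$-element set, and at most $(ep/k)^k$ if $p\ge k$.

We abbreviate $T\cup\{x\}$ and $T\setminus\{x\}$ to $T+x$ and $T-x$. Of two distinct sets, the *lexicographically larger* one is the one containing the least element of their symmetric difference.

A set $T$ is *irredundant* for $\mathcal C\subseteq\mathcal C^*$ if every $x\in T$ has a *witness* $C_x\in\mathcal C$ with $T\setminus C_x=\{x\}$. Subsets of irredundant sets are irredundant.

**Proposition 2** ([12]) *An irredundant set has at most $d+1$ elements, and an irredundant subconcept has at most $d$. In particular, the members of $\mathcal B^*$ have at most $d+1$ elements, and $v\le d+1$.*

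Proof: Let $T$ be irredundant. Intersections of witnesses give every proper subset of $T$ as a trace. If $T$ is a subconcept, it is therefore shattered by $\mathrm{cl}(\mathcal C^*)$. In general, $T-x$ is an irredundant subconcept for each $x\in T$. Finally, every member of $\mathcal B^*$ is irredundant for $\mathcal C^*$ by minimality. ■

Suppose that $\mathcal C\subseteq\mathcal C^*$ and $\mathcal B\subseteq\mathcal B^*$ have been found. A *gap* is a set that lies in no member of $\mathcal C$ and contains no member of $\mathcal B$. An inclusion-minimal gap $T$ is irredundant for $\mathcal C$, because each $T-x$ must lie in a member of $\mathcal C$.

**Proposition 3** ([7]) *A gap exists if and only if $(\mathcal C,\mathcal B)\ne(\mathcal C^*,\mathcal B^*)$. From a gap, a missing member of $\mathcal C^*$ or $\mathcal B^*$ is obtained in $O(n)$ steps.*

Proof: Every missing member is a gap. Conversely, query a gap $W$. If it is a subconcept, enlarge it one element at a time to a concept, which cannot belong to $\mathcal C$. Otherwise, shrink it to a member of $\mathcal B^*$, which cannot belong to $\mathcal B$. ■

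Hence Problem 1 reduces to at most $N$ searches for a gap and $O(nN)$ queries. By processing $\emptyset$ and $X$ first, we may assume that $\mathcal C$ and $\mathcal B$ are non-empty in every search.

## 3 Structure of Sperner Family Concept Classes

### 3.1 Greedy Concepts and Bases

For a subconcept $T$, let $g(T)$ be the lexicographically largest concept containing $T$. It is computed in $O(n)$ steps by trying to add $1,\dots,n$ in this order.

Call a subconcept $T$ a *basis* if $x\notin g(T-x)$ for all $x\in T$. This notion follows that of a basis of an LP-type problem [15]. A basis is irredundant for $\mathcal C^*$, so it has at most $d$ elements.

**Proposition 4** *If no basis has exactly $i+1$ elements, then every concept equals $g(T)$ for some subconcept $T$ with $|T|\le i$.*

Proof: Given a concept $C$, choose $T\subseteq C$ with $|T|\le i$ so that $g(T)$ is lexicographically smallest. Suppose that $g(T)\ne C$. By the Sperner property, there is an $x\in C\setminus g(T)$. Put $U=T+x$.

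The concept $g(U)$ contains $T$ and differs from $g(T)$, so it is lexicographically smaller. By the choice of $T$, we have $|U|=i+1$, and so $U$ is not a basis. Thus $y\in g(U-y)$ for some $y\in U$, which implies $g(U-y)=g(U)$. The set $U-y$ now contradicts the choice of $T$. ■

### 3.2 Locally Covered Sets

Fix non-empty families $\mathcal C\subseteq\mathcal C^*$ and $\mathcal B\subseteq\mathcal B^*$. A set is *covered* if it lies in a member of $\mathcal B$. For an integer $c\ge1$, a set is *$c$-covered* if all its subsets of size at most $c$ are covered.

In this subsection, we show that a minimal gap which is not $c$-covered leads to a gap with a short description, and that there are few small $c$-covered sets. The first statement rests on the subtransversal criterion of Boros, Gurvich and Hammer [2].

**Proposition 5** *Let $T$ be a minimal gap with witnesses $C_x\in\mathcal C$. If $S\subseteq T$ is not covered, then $W=S\cup\bigcap_{x\in S}C_x$ is a gap.*

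Proof: Since $W\supseteq T$, no member of $\mathcal C$ contains $W$. For every $x\in S$ we have $W-x\subseteq C_x$. Hence every non-subconcept inside $W$ contains $S$, and so does not belong to $\mathcal B$. ■

The second statement is a bound of Kruskal–Katona type, proved by the standard entropy method (see [3]).

**Proposition 6** *At most $e^{d+1}(s+s^{(d+1)/c})$ sets of size at most $d+1$ are $c$-covered.*

Proof: Put $D=d+1$, and let $K_j$ be the number of $c$-covered sets of size $j$. For $j\le c$ these sets are covered, so Proposition 2 gives $K_j\le sD^j/j!$.

Let $j>c$ and $K_j>0$. Choose a $c$-covered $j$-element set uniformly, and list it in uniformly random order as $(Y_1,\dots,Y_j)$. The conditional entropies $h_i=H(Y_i\mid Y_1,\dots,Y_{i-1})$ are non-increasing, since by symmetry

$$h_{i+1}\le H(Y_{i+1}\mid Y_2,\dots,Y_i)=h_i.$$

The tuple $(Y_1,\dots,Y_c)$ takes at most $sD^c$ values. Therefore

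$$\log(j!\,K_j)=\sum_{i\le j}h_i\le\frac jc\sum_{i\le c}h_i\le\frac jc\log(sD^c),$$

that is, $K_j\le s^{j/c}D^j/j!$. Summing over $j\le D$ proves the claim. ■

### 3.3 Half-Unions

This subsection is used only in Section 4.4.

Let $\mathcal F$ be a family on $X$, and let $Z\subseteq Y\subseteq X$. We call $Z$ a *half-union of $\mathcal F$ on $Y$* if the members $F$ with $F\cap Y\subseteq Z$ can be given non-negative weights of sum at most $1$ so that each element of $Z$ lies in members of total weight at least $1/2$. The empty set is always a half-union. If $Z$ is a half-union on $Y$ and $Y'\subseteq Y$, the same weights show that $Z\cap Y'$ is a half-union on $Y'$.

**Proposition 7** *If $\mathrm{VC}(\mathcal F)\le v$, there are at most $(|Y|+1)^{24v}$ half-unions of $\mathcal F$ on $Y$. They can be listed in time $(|Y|+1)^{24v}(n+|\mathcal F|)^{O(1)}$.*

Proof: Suppose that the half-unions shatter a set $Y'\subseteq Y$ of size $24v$. Then every $8v$-element subset of $Y'$ is a half-union on $Y'$. By averaging, it contains a trace $F\cap Y'$ of size at least $4v$.

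A fixed set of size at least $4v$ lies in at most a $3^{-4v}$ fraction of the $8v$-element subsets of $Y'$. Thus $\mathcal F$ has at least $81^v$ traces on $Y'$, while Sauer's lemma allows only $(24e)^v<66^v$. So the half-unions have VC dimension less than $24v$, and Sauer's lemma gives their number.

To list them, introduce the elements of $Y$ one at a time, and test both extensions of each current half-union by linear programming. The restriction property ensures that none is missed. ■

The next proof uses the fact that witnesses on opposite sides of a gap constrain each other, which is also exploited in [5]. Combining the minimax theorem with VC dimension is a known technique for tournaments; see [1].

**Proposition 8** *Let $Y=\{y_1<\dots<y_p\}$ contain a gap, and put $P_j=\{y_1,\dots,y_j\}$ and $Q_j=Y\setminus P_j$. Then there are a gap $W\subseteq Y$ and an index $1\le j\le p$ such that*

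*(1) $P_{j-1}\setminus W$ is a half-union of $\overline{\mathcal C}$ on $P_{j-1}$, and*

*(2) $W\cap Q_j$ is a half-union of $\mathcal B$ on $Q_j$.*

Proof: Let $G$ be the lexicographically largest gap inside $Y$. For $0\le j\le p$, let $W_j$ be inclusion-minimal among the gaps inside $Y$ that agree with $G$ on $P_j$. Put $Z_j=P_j\setminus G$ and $T_j=W_j\cap Q_j$. We claim that at least one of the following holds:

(a) $Z_j$ is a half-union of $\overline{\mathcal C}$ on $P_j$;

(b) $T_j$ is a half-union of $\mathcal B$ on $Q_j$.

We may assume that both sets are non-empty. For $z\in Z_j$, the set $W_j+z$ is lexicographically larger than $G$, so it is not a gap. Hence some $B_z\in\mathcal B$ satisfies $B_z\setminus W_j=\{z\}$. For $x\in T_j$, the set $W_j-x$ is not a gap, so some $C_x\in\mathcal C$ satisfies $W_j\setminus C_x=\{x\}$. In particular,

$$P_j\setminus C_x\subseteq Z_j,\qquad B_z\cap Q_j\subseteq T_j.$$

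Every element of $B_z$ other than $x$ and $z$ lies in $C_x$, but $B_z\not\subseteq C_x$. Therefore $z\in C_x$ implies $x\in B_z$.

Apply the minimax theorem to the zero-one matrix recording whether $z\notin C_x$. If its value is at least $1/2$, some distribution on $x\in T_j$ has $\Pr[z\notin C_x]\ge1/2$ for every $z\in Z_j$, and (a) holds. Otherwise, some distribution on $z\in Z_j$ has $\Pr[x\in B_z]\ge\Pr[z\in C_x]\ge1/2$ for every $x\in T_j$, and (b) holds. This proves the claim.

Take the least $j\ge1$ satisfying (b), which exists because $T_p=\emptyset$. Then (a) holds for $j-1$, either by the claim or because $Z_0=\emptyset$. So $W=W_j$ satisfies (1) and (2). ■

**Corollary 9** *Given $Y\subseteq X$, a gap inside $Y$ can be found, or shown not to exist, in time $(|Y|+1)^{48v}N^{O(1)}$.*

Proof: Both $\overline{\mathcal C}$ and $\mathcal B$ have VC dimension at most $v$. For each $j$, list the two kinds of half-unions in Proposition 8. Test the set $W$ determined by each pair, with and without $y_j$. ■

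## 4 Enumeration Algorithms

None of the algorithms below is given $d$ or $v$.

### 4.1 Algorithm EnumByBases

Like the algorithm of [12], EnumByBases (Figure 1) grows concepts from sets of increasing size. Its stopping test, however, does not scan the concepts already found.

```
EnumByBases
output: the target class
1: 𝒞 ← ∅
2: for i = 0, 1, 2, ... do
3:   for all i-element subconcepts T do
4:     compute and store g(T), and add it to 𝒞
5:   end for
6:   if no (i+1)-element set is a basis then output 𝒞 and stop
7: end for
```

Figure 1: Algorithm EnumByBases

**Theorem 10** *EnumByBases solves Problem 1 in $O(n^{d+1})$ time, where the implied constant is independent of $d$.*

Proof: The output is correct by Proposition 4. Since bases have at most $d$ elements, the algorithm stops with $i\le d$.

Keep $\mathcal C$ in a binary trie. Store each $g(T)$ as a bit array, indexed by the rank of $T$ among the $i$-element sets. With a table of binomial coefficients, a rank is computed in $O(i+1)$ steps.

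Lines 3–5 then take $O(n\binom ni)$ time. Testing one set in line 6 needs one query and $i+1$ lookups, so this line takes time of order $(i+1)^2\binom n{i+1}\le(i+1)n\binom ni$. The total is of order

$$\sum_{i=0}^d(i+2)\,n\binom ni\le n^{d+1}\sum_{i\ge0}\frac{i+2}{i!}=3e\,n^{d+1}.\qquad■$$

**Remark 11** *As observed in [7], an algorithm that is correct for all targets must query every $B\in\mathcal B^*$, because declaring $B$ a subconcept changes the target and no other answer. The class of all $d$-element sets has closure of VC dimension $d$, and it has $s=\binom n{d+1}$. So Theorem 10 is optimal for every fixed $d$. On this class, the bound of [12] is of order $n^{2d+1}$.*

### 4.2 Algorithm FindGap

FindGap (Figure 2) searches for the two kinds of gaps considered in Section 3.2. It makes no queries, and its parameter $c$ affects only its running time.

```
FindGap(𝒞, ℬ, c)
output: a gap, or 'none'
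1: for all B ∈ ℬ, R ⊆ B, y ∈ X and (C_1, ..., C_c) ∈ 𝒞^c do
2:   W ← R ∪ {y} ∪ (C_1 ∩ ... ∩ C_c)
3:   if W is a gap then return W
4: end for
5: for all c-covered sets T that are irredundant for 𝒞 do
6:   if T is a gap then return T
7: end for
8: return 'none'
```

Figure 2: Algorithm FindGap

**Lemma 12** *For every $1\le c\le n$, FindGap returns a gap whenever one exists. It uses space polynomial in $N$ and time $2^{O(d)}n^2N^2(m^c+s^{(d+1)/c})$.*

Proof: Let $T$ be a minimal gap. If $T$ is $c$-covered, it is among the sets of line 5. Otherwise, let $S$ be a smallest subset of $T$ that is not covered. Then $1\le|S|\le c$, and $S-y$ is covered for any $y\in S$. Since the tuple in line 1 may have repetitions, the gap of Proposition 5 is among the sets of line 2.

The first loop has at most $s\,2^{d+1}n\,m^c$ iterations, each taking $O(nN)$ time.

The sets of line 5 form a family closed under taking subsets. We generate it by depth-first search from $\emptyset$, adding elements in increasing order. By Propositions 2 and 6, at most $e^{d+1}(s+s^{(d+1)/c})$ sets are visited. At each of them, we make one gap test and examine at most $n$ extensions. An extension has at most $d+2$ elements, so both conditions of line 5 can be checked in $2^{O(d)}N$ time.

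Adding the costs gives the time bound. Neither loop stores earlier candidates, apart from the current search path. ■

We now obtain the main theorem.

**Theorem 13** *Problem 1 can be solved deterministically with $O(nN)$ queries, space polynomial in $N$, and time*

$$2^{O(d)}n^3N^3\min_{1\le c\le n}\left(m^c+s^{(d+1)/c}\right)\ \le\ 2^{O(d)}n^3N^{\lfloor\sqrt d\rfloor+4}.$$

Proof: Use Proposition 3. In each of the at most $N$ searches, run FindGap for $c=1,\dots,n$ in parallel, one step of each in turn, and take the first answer. Lemma 12 gives the first bound. For the second, take $c=\lfloor\sqrt d\rfloor+1$. Then $c\le d+1\le n$ and $(d+1)/c\le c$. ■

**Remark 14** *The factor $2^{O(d)}$ can be absorbed into the exponent. It is $N^{O(1)}$ when $d\le\log N$. By [5, Theorem 1.1], a gap can be found or excluded deterministically in $N^{O(\sqrt{\log N/\log\log N})}$ time, which is $O(N^{\sqrt d})$ when $d>\log N$. Running both searches in parallel gives total time $N^{\sqrt d+O(1)}$ for all $d$.*

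### 4.3 Optimality of the Exponent

SETH [8] states that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $\nu$ variables cannot be decided in $O(2^{(1-\varepsilon)\nu})$ time. In this subsection, we show that under SETH the whole trade-off in Theorem 13 is tight up to additive constants in the exponents. We use the polynomial labelling of [9], with a constant number of blocks over a large field.

Fix integers $k,L\ge1$. Let $\varphi$ be a $w$-CNF formula with $\nu$ variables and $M\ge1$ distinct clauses, so that $M=O(\nu^w)$. Put $q=2^{\lceil\nu/(kL)\rceil}$. For large $\nu$ we have $M\le q$, and we index the clauses by a set $A\subseteq\mathbb F_q$.

After adding unused variables, split the variables into $L$ groups of size $k\log_2q$. Identify the assignments to one group with the polynomials over $\mathbb F_q$ of degree less than $k$, through the bits of their coefficients. The domain is

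$$X=\{(i,p):1\le i\le L,\ \deg p<k\},\qquad n=Lq^k.$$

The elements with first coordinate $i$ form *block* $i$. For $t\in A$, let $F_t$ consist of the elements whose partial assignment makes a literal of clause $t$ true. Two elements $(i,p)$ and $(i,p')$ *agree at $t$* if $p(t)=p'(t)$.

A set *passes at* $t\in A$ if it is disjoint from $F_t$ and any two of its elements in the same block agree at $t$. A *selector* is a set with at most one element in each block.

Declare a set to be a subconcept if it is a selector or passes at some $t\in A$. These sets are closed under taking subsets, and $\mathcal C^*$ is the family of maximal ones. Every concept that passes at $t$ has the form

$$C_{t,a}=\{(i,p)\in X\setminus F_t:\ p(t)=a_i\},\qquad a\in\mathbb F_q^L.$$

An element $x\in T$ is *pivotal at $t$* if $T-x$ passes at $t$ but $T$ does not.

**Lemma 15** *Let $T$ be a set that is not a selector. In each block containing at least two elements of $T$, call one of them the leader. Let $x_1,\dots,x_u$ be distinct non-leaders of $T$, including all those that share a block with a leader. Suppose that $x_j$ is pivotal at $t_j$ for every $j$. Then*

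*(1) $t_1,\dots,t_u$ are distinct,*

*(2) a leader in the block of $x_j$ agrees with $x_j$ at every $t_i$ with $i\ne j$, and*

*(3) $u\le k$.*

Proof: Suppose that $t_i=t_j=t$ with $i\ne j$. Both $T-x_i$ and $T-x_j$ pass at $t$. So $T$ is disjoint from $F_t$, and it can fail at $t$ only if $x_i$ and $x_j$ lie in one block and disagree at $t$. But the leader of that block agrees with both at $t$, a contradiction. This proves (1).

Statement (2) holds because $T-x_i$ passes at $t_i$. Finally, a leader exists, and two distinct polynomials of degree less than $k$ agree at no more than $k-1$ points. Hence $u-1\le k-1$. ■

**Lemma 16** *The VC dimension of $\mathrm{cl}(\mathcal C^*)$ is at most $L+k$. If $\varphi$ is unsatisfiable, then*

$$m\le Mq^L\qquad\text{and}\qquad s\le k(2LM)^kq^{k(k+1)}.$$

Proof: Let $T$ be shattered by $\mathrm{cl}(\mathcal C^*)$. We may assume that $|T|\ge L+2$. For each $x\in T$, some intersection of concepts has trace $T-x$, so some concept contains $T-x$ and omits $x$. This concept is too large to be a selector, so it is some $C_{t,a}$.

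If another element $y\in T$ lies in the block of $x$, then $y\in C_{t,a}$. So either $x\in F_t$, or $x$ and $y$ disagree at $t$. In both cases $x$ is pivotal at $t$. By Lemma 15, at most $k$ non-leaders share a block with a leader. The remaining elements of $T$ form a selector, and hence $|T|\le L+k$.

Now let $\varphi$ be unsatisfiable. Every selector is disjoint from some $F_t$, and therefore passes at $t$. Thus every subconcept passes somewhere, and $m\le Mq^L$.

A set $T\in\mathcal B^*$ is not a selector, and each of its elements is pivotal somewhere. Apply Lemma 15 with all non-leaders of $T$ as $x_1,\dots,x_u$. There are at most $(Lq^kM)^u$ choices for the $x_j$ and the $t_j$. Given these, the block of $x_j$ either has no leader, or has a leader whose values are prescribed at $u-1$ distinct points. This leaves at most $1+q^{k-u+1}$ possibilities for each $j$. Therefore

$$s\le\sum_{u=1}^k(2LM)^uq^{u(2k-u+1)}\le k(2LM)^kq^{k(k+1)}.\qquad■$$

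**Theorem 17** *Assume SETH, and fix integers $2\le c\le d$ and a real $0<\varepsilon<1$. No algorithm solves Problem 1, for all targets whose closure has VC dimension at most $d$, in time*

$$O\Big(\big(n^{d+1-c}+m^{c-1}+s^{(d+1)/c-1}\big)^{1-\varepsilon}\Big).$$

*This holds even if the algorithm depends on $d$.*

Proof: Suppose that such an algorithm exists. Use the construction with $k=c-1$ and $L=d+1-c$. By Lemma 16, the closure of the target has VC dimension at most $d$, whether or not $\varphi$ is satisfiable.

The three terms in the bound are $n^L$, $m^k$ and $s^{L/(k+1)}$. If $\varphi$ is unsatisfiable, each is at most $q^{kL}\nu^{O(1)}=2^\nu\nu^{O(1)}$. In this case the algorithm stops within a limit $\tau=2^{(1-\varepsilon)\nu}\nu^{O(1)}$, which can be fixed in advance.

Simulate the algorithm for $\tau$ steps, without constructing $X$ or $\mathcal C^*$. The field $\mathbb F_q$ can be set up in $\nu^{O(1)}$ time [16]. For the current query set, maintain its number of elements in each block and in each $F_t$. For every block and every $t\in A$, also keep the multiset of its values $p(t)$ in a balanced search tree. Each update and each answer then takes $\nu^{O(1)}$ time.

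If the algorithm has not stopped, $\varphi$ is satisfiable. If it has stopped, check whether its output contains an $L$-element selector that represents a satisfying assignment. Every such selector is a concept: its proper supersets are not selectors, and they meet every $F_t$. So this check decides satisfiability.

The total time is $2^{(1-\varepsilon)\nu}\nu^{O(1)}$, with $\varepsilon$ independent of $w$. This contradicts SETH. ■

**Corollary 18** *Assume SETH, and fix $d\ge3$ and $\varepsilon>0$. Problem 1 cannot be solved in $O(N^{\lfloor\sqrt{d+1}\rfloor-1-\varepsilon})$ time on targets whose closure has VC dimension at most $d$.*

Proof: Take $c=\lfloor\sqrt{d+1}\rfloor$ in Theorem 17. The exponents of $n$, $m$ and $s$ inside the parentheses are then all at least $c-1$. ■

### 4.4 Exponents Independent of the Closure

**Theorem 19** *Problem 1 can be solved deterministically with $O(nN)$ queries in time $n^{O(v)}$, and also in time $(d+2)^{O(v)}N^{O(\sqrt v)}$.*

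Proof: By Proposition 3, it suffices to search for a gap within these bounds. For the first, apply Corollary 9 with $Y=X$, and note that $m,s\le(n+1)^v$ by Sauer's lemma.

For the second, fix $1\le c\le n$ and put $\rho=\lceil(|\mathcal B|+1)^{1/c}\rceil$. For $S\subseteq X$, let $\mathcal B_S$ consist of the members of $\mathcal B$ that contain $S$. If $S$ is covered, let $Y_S$ be the set of elements lying in more than $|\mathcal B_S|/\rho$ members of $\mathcal B_S$. By Proposition 2, $|Y_S|\le(d+1)\rho$.

Go through all sets $S$ of size at most $c$. If $S$ is covered, search for a gap inside $Y_S$ by Corollary 9. Otherwise, test every set $S\cup(C_1\cap\dots\cap C_c)$ with $C_1,\dots,C_c\in\mathcal C$.

To see that this succeeds, let $T$ be a minimal gap. Start with $S=\emptyset$. While $S$ is covered and $T\not\subseteq Y_S$, add an element of $T\setminus Y_S$ to $S$. Each step divides $|\mathcal B_S|$ by at least $\rho$, and $\rho^c>|\mathcal B|$, so there are at most $c$ steps. At the end, either $Y_S$ contains the gap $T$, or Proposition 5 applies to $S$.

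Since $\rho\le2N^{1/c}$, the search takes time $(d+2)^{O(v)}N^{O(c+v/c)}$. Run it for all $c$ in parallel, and consider $c=\lceil\sqrt v\rceil$. ■

**Remark 20** *Since $v\le d+1$, Remark 11 shows that the first exponent cannot be $o(v)$, and Corollary 18 shows under SETH that the exponent of $N$ in the second bound cannot be $o(\sqrt v)$. The parameter $v$ can be far smaller than $d$: the class of all $(n-1)$-element sets has $v=1$ and $d=n-1$. A bound on $\mathrm{VC}(\mathcal C^*)$ alone would not give time polynomial in $n$, since the complements of $n/2$ disjoint pairs have VC dimension $1$ and $s=2^{n/2}$.*

### 4.5 Relation to Algorithms for Transversal Hypergraphs

Searching for a gap is the same as testing whether $\overline{\mathcal C}$ and $\mathcal B$ are dual, and Theorems 13 and 19 use such a test inside the scheme of [7]. Duality can be tested in polynomial time when one family has bounded rank (see [4], and [14] for recent refinements) or bounded VC dimension [10]. The exponents are linear in these parameters, and Mary [11] proved that this is necessary under SETH. His lower bound restricts only one of the two families. The parameters $d$ and $v$ restrict both, which is why a square root is possible here.

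For unrestricted families, Elbassioni, Gajjala and Ray [5] improved the bound of Fredman and Khachiyan [6] by describing a gap through $O(\log N)$ forced choices. Either a few witnesses complete a gap, or the forced choices can be grouped into input edges. Theorem 13 rests on the same balance, and the first loop of FindGap is a form of their completion test. The new step is to count the remaining candidates directly through Propositions 2 and 6. This replaces $\log N$ by $d$, and it makes the two costs add rather than multiply, which gives the leading constant $1$ in the exponent. The resulting bound is smaller than that of [5] whenever $d=o(\log N/\log\log N)$.

The labelling in Section 4.3 is due to Kobayashi, Kurita and Wasa [9], and its use under SETH is due to Mary [11]. What is added here is Lemma 16, which bounds the dimension of the closure and counts the minimal non-subconcepts. Their bound $2k$ on the size of these sets would give only about $q^{2k^2}$ of them. The count $q^{k(k+1)}$ is what makes the lower bound match the algorithm.

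We have not determined the additive constant in the optimal exponent $\sqrt d\pm O(1)$, nor whether the factor $(d+2)^{O(v)}$ in Theorem 19 can be removed.

## References

[1] N. Alon, G. Brightwell, H. Kierstead, A. Kostochka and P. Winkler, Dominating Sets in $k$-Majority Tournaments, *Journal of Combinatorial Theory, Series B* 96, 2006.

[2] E. Boros, V. Gurvich and P. Hammer, Dual Subimplicants of Positive Boolean Functions, *Optimization Methods and Software* 10, 1998.

[3] F. Chung, R. Graham, P. Frankl and J. Shearer, Some Intersection Theorems for Ordered Sets and Graphs, *Journal of Combinatorial Theory, Series A* 43, 1986.

[4] T. Eiter and G. Gottlob, Identifying the Minimal Transversals of a Hypergraph and Related Problems, *SIAM Journal on Computing* 24(6), 1995.

[5] K. Elbassioni, R. Gajjala and S. Ray, Monotone Boolean Duality Testing in $N^{O(\sqrt{\log N/\log\log N})}$ Time, arXiv:2612.11633, 2026.

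[6] M. Fredman and L. Khachiyan, On the Complexity of Dualization of Monotone Disjunctive Normal Forms, *Journal of Algorithms* 21, 1996.

[7] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. Sharma, Discovering All Most Specific Sentences, *ACM Transactions on Database Systems* 28(2), 2003.

[8] R. Impagliazzo and R. Paturi, On the Complexity of $k$-SAT, *Journal of Computer and System Sciences* 62(2), 2001.

[9] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-Based Quasipolynomial Lower Bound for Dualization, arXiv:2610.11473, 2026.

[10] A. Mary, Enumeration of Minimal Transversals of Hypergraphs of Bounded VC-Dimension, arXiv:2407.00694, 2024.

[11] A. Mary, Lower Bounds for Minimal-Transversal Enumeration of Bounded-Dimension Hypergraphs and the Maximum Minimal Hitting Set Problem, arXiv:2610.28012, 2026.

[12] A. Nakamura and M. Kudo, Notes on Enumeration of Concepts in a Sperner Family Concept Class Using Subconcept Queries, *RIMS Kôkyûroku* 1599, pp.162-169, 2008.

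[13] N. Sauer, On the Density of Families of Sets, *Journal of Combinatorial Theory, Series A* 13, 1972.

[14] M. Schirneck, Transversal Rank, Conformality and Enumeration, arXiv:2603.06402, 2026.

[15] M. Sharir and E. Welzl, A Combinatorial Bound for Linear Programming and Related Problems, *Proceedings of STACS*, 1992.

[16] V. Shoup, New Algorithms for Finding Irreducible Polynomials over Finite Fields, *Mathematics of Computation* 54, 1990.
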